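# The deterministic cost of outer approximation cuts and of convex minimization with partial subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer approximation for nonsmooth convex mixed-integer programs extends a subgradient in the $n$ continuous variables to a subgradient in all $n+p$ variables. We determine the cost of this extension, up to logarithmic factors, for deterministic algorithms. The function is convex and 1-Lipschitz, and an oracle returns its value and an arbitrary partial subgradient in each of the two blocks. At accuracy $\varepsilon$ on unit balls, the extension takes $\min\{n,p\}\cdot\min\{n,\varepsilon^{-2}\}$ calls, and minimization takes $\min\{n,p\}\cdot\min\{n+p,\varepsilon^{-2}\}$ calls. The lower bounds assume that the smaller of the two factors is at least a constant times the fourth power of the logarithm of their sum. For large $n=p$ and $\varepsilon\le n^{-1/2}$, both tasks need $\Omega(n^2)$ calls, whereas $O(n\log(1/\varepsilon))$ joint subgradients suffice. In this regime partial subgradients are no better for deterministic minimization than function values alone, up to logarithmic factors in $n$, although they give the exact gradient wherever it exists.

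## 1 Introduction

A convex mixed-integer nonlinear program (MINLP) has the form

$$
{\rm (P)}\qquad \min_{x,y}\ f(x,y)\quad\text{subject to}\quad g(x,y)\le 0,\quad x\in X,\quad y\in Y,
$$

where $f$ and the components of $g$ are convex, $X\subset\mathbb R^n$ is compact and convex, and $Y\subset\mathbb R^p$ is discrete. This paper concerns the information needed to linearize such a problem when its data are not differentiable.

The outer approximation method of Duran and Grossmann [3] and Fletcher and Leyffer [5] fixes $y$, solves the subproblem in $x$, and linearizes at its solution. Nonsmooth versions appear in [2, 4, 16, 17], and cycling is studied in [15]. Wei and Ali [16] build their cuts in two steps. The KKT conditions select a subgradient $\bar\alpha$ with respect to $x$. A vector $\bar\beta$ is then chosen so that $(\bar\alpha,\bar\beta)$ is a subgradient with respect to $(x,y)$. They ask whether $\bar\beta$ always exists, and prove by separation that it does.

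Their argument does not say how to find $\bar\beta$. For smooth data one differentiates in $y$. For nonsmooth data, a subgradient in $x$ and a subgradient in $y$ need not form a joint subgradient. We ask how many such partial subgradients are needed to produce a valid cut, and how many are needed to minimize a convex function.

Two neighbouring models are well understood. With joint subgradients, minimization over a $d$-dimensional ball takes about $\min\{d,\varepsilon^{-2}\}$ calls [13]. With values only, Protasov [14] uses $O(d^2\log d\,\log(1/\varepsilon))$ calls. Kerger [8] recently proved a deterministic lower bound $\Omega(d^2/\log d)$ for exact values at accuracy of order $d^{-1/2}$, and transferred it to mixed-integer problems using [1]. Related work constructs a single subgradient from directional derivatives in the plane [9], or by randomization in higher dimensions [7, 10].

An oracle for partial subgradients looks much closer to the first model. It returns $d+1$ real numbers per call, and it is an exact gradient oracle almost everywhere. We show that for deterministic algorithms it nevertheless costs an extra factor $\min\{n,p\}$, up to logarithms and under the size condition (3.2) below. For two equal blocks this gives an $\Omega(d^2)$ lower bound at accuracy of order $d^{-1/2}$. The bound of [8] therefore holds for this much stronger oracle, and without its logarithmic loss. For outer approximation, the conclusion is that one cut can cost about $\min\{n,p\}$ times as much as solving the subproblem, even if the solution of the subproblem is supplied.

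From [8] we take two ideas: a maximum of hidden linear forms, each with its own offset variable, and an adversary that answers at an upper quantile of a convex uncertainty set while tracking volumes. Reporting the gradient of such a form would reveal it in one call. The new ingredients are a forest of uncertainty sets whose centroids are reported as gradients, and a final splitting of every reported form into two forms that preserve all the answers.

Section 2 fixes the model and collects the tools. Section 3 gives the algorithm and states the lower bounds. Section 4 concludes, and Section 5 is an appendix with the proofs of the lower bounds.

## 2 Preliminaries

Norms are Euclidean, $B(z,r)$ is a closed ball, and $B=B(0,1)$. The letters $c$ and $C$ denote positive absolute constants. We write $z=(x,y)\in\mathbb R^n\times\mathbb R^p$ and
$$q:=\min\{n,p\}.$$
Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^{n+p}$. For $\phi\in\mathcal F$, the sets $\partial_x\phi(z)$ and $\partial_y\phi(z)$ are the subdifferentials of $\phi(\cdot,y)$ at $x$ and of $\phi(x,\cdot)$ at $y$.

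**Proposition 2.1** ([16, Propositions 2.1 and 2.3]). *The sets $\partial_x\phi(z)$ and $\partial_y\phi(z)$ are the projections of $\partial\phi(z)$ onto $\mathbb R^n$ and $\mathbb R^p$.*

A *partial oracle* for $\phi$ answers a query $z$ with
$$\phi(z),\qquad \alpha\in\partial_x\phi(z),\qquad \beta\in\partial_y\phi(z).$$
An algorithm must succeed for every $\phi\in\mathcal F$ and every partial oracle for $\phi$. Only calls are counted, and all arithmetic is exact. We may assume that no point is queried twice. For $0<\varepsilon\le 1/2$ we consider two tasks.

- **Lifting.** Given $\bar\alpha\in\partial_x\phi(0)$, find $\bar\beta\in\mathbb R^p$ such that
$$\phi(x,y)\ge\phi(0)+\langle\bar\alpha,x\rangle+\langle\bar\beta,y\rangle-\varepsilon\qquad\text{whenever }\|x\|\le1,\ \|y\|\le 1.\tag{2.1}$$
- **Minimization.** Find $z\in B$ with $\phi(z)\le\min_B\phi+\varepsilon$.

Let $N_{\rm lift}$ and $N_{\min}$ be the least worst-case numbers of calls made by deterministic algorithms for these tasks. Inequality (2.1) is the outer approximation cut, with the linearization point moved to the origin.

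For a nonempty compact convex set $K$ of dimension $r$, let $\operatorname{vol}K$ be its $r$-dimensional volume, with $\operatorname{vol}K=1$ if $r=0$. The following facts are standard.

**Proposition 2.2.** *Let $c_K$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$, and put $\sigma(w):=\langle w,\Sigma w\rangle^{1/2}$.*

(i) *Suppose $\langle\cdot,w\rangle$ is not constant on $K$, and let $0<\delta<1$. There is $\theta$ such that $K\cap\{\langle\cdot,w\rangle\le\theta\}$ has volume at least $(1-\delta)\operatorname{vol}K$, and $K\cap\{\langle\cdot,w\rangle=\theta\}$ has dimension $r-1$ and volume at least $\delta\operatorname{vol}K/\operatorname{diam}K$.*

(ii) *If $\{\langle\cdot,w\rangle\le\tau\}$ contains at least $9/10$ of the volume of $K$, then $\langle c_K,w\rangle+\sigma(w)/4\le\tau$.*

(iii) *$(\operatorname{vol}K)^2$ is at most $(2\pi e)^r$ times the product of the nonzero eigenvalues of $\Sigma$.*

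**Proof.** For (i), take the cap of $K$ in direction $w$ that has volume $\delta\operatorname{vol}K$. Its width is at most $\operatorname{diam}K$, so by Fubini's theorem one of its sections is large enough.

Part (ii) is clear if $\sigma(w)=0$. Otherwise $Z=\langle a,w\rangle$, with $a$ uniform on $K$, has a log-concave density. This density is at most $1/\sigma(w)$, and $\Pr(Z\ge\mathbb EZ)\ge1/e$ [11, Section 5]. Hence $\Pr(Z\ge \mathbb EZ+\sigma(w)/4)\ge 1/e-1/4>1/10$, which gives (ii).

Part (iii) says that the entropy of the uniform distribution is at most that of the Gaussian with the same covariance. $\Box$

The next proposition restates two classical methods [13] in a form that yields an accuracy certificate in the sense of [12].

**Proposition 2.3.** *There is a deterministic rule for choosing points $z_1,\dots,z_N$ in the unit ball of $\mathbb R^d$, with $N\le C\min\{d\ln(1/\varepsilon),\varepsilon^{-2}\}$, that has the following property. If after each $z_t$ the rule receives an affine function $\ell_t$ with $\|\nabla\ell_t\|\le2$, then*
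$$\max_t\ell_t(\zeta)\ge\min_t\ell_t(z_t)-\varepsilon/2\qquad\text{for all }\zeta\in B.$$

**Proof.** Fix $\zeta\in B$. Projected gradient steps from the origin with step size $1/(2\sqrt N)$ give the usual estimate $\sum_t(\ell_t(z_t)-\ell_t(\zeta))\le2\sqrt N$. Thus $N=\lceil16\varepsilon^{-2}\rceil$ suffices.

Alternatively, let $z_t$ be the centroid of $\{z\in B:\ell_s(z)\le\ell_s(z_s)\text{ for }s<t\}$. If some $\ell_t$ is constant, we may stop. Otherwise each cut removes at least a fraction $1/e$ of the volume [6]. After $O(d\ln(1/\varepsilon))$ steps, some cut $t$ has removed a point $\zeta'$ of $(1-\varepsilon/8)\zeta+(\varepsilon/8)B$. Then $\ell_t(\zeta)\ge\ell_t(\zeta')-\varepsilon/2\ge\ell_t(z_t)-\varepsilon/2$. $\Box$

## 3 Main Results

### 3.1 An overview of the method

We first illustrate the difference between partial and joint subgradients.

**Example 3.1.** Let $g_1(x,y)=|x-y|+1$. At $(1,1)$ both partial subdifferentials equal $[-1,1]$, while $\partial g_1(1,1)=\{(t,-t):|t|\le1\}$. Example 3.1 in the arXiv version of [16] treats the vector $(1,1)$ as a subgradient at this point. It is only a pair of partial subgradients, and the resulting linearization $x+y-1$ exceeds $g_1$ at $(2,2)$.

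In higher dimensions such an error takes time to detect. Suppose that fewer than $q$ queries $(x_t,y_t)$ have all been answered with zeros. Choose unit vectors $a$ orthogonal to every $x_t$ and $b$ orthogonal to every $y_t$. All the answers are correct for
$$\phi(x,y)=\max\{\langle a,x\rangle,\langle b,y\rangle\},$$
although $\phi(-a,-b)=-1$.

Our algorithm spends about $q$ calls to obtain each reliable linearization. The main work is to show that this cost cannot be shared among the linearizations. Once there are many more than $q$ queries, no nonzero vector need be orthogonal to all of them. The adversary must then leave enough slack at every query to insert the kinks afterwards.

### 3.2 The algorithm

**Proposition 3.1.** *Let $z\in B$ and $0<\eta\le1$. With $O(q\ln(2q/\eta))$ calls, all in $B(z,\eta)$, one can deterministically find an affine function $\ell$ such that*
$$\ell\le\phi\ \text{ on }B(0,2),\qquad \ell(z)\ge\phi(z)-7\eta.\tag{3.1}$$
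*The $x$-part and the $y$-part of $\nabla\ell$ each have norm at most 1.*

**Proof.** By symmetry assume $q=p$. Put $\tau:=\eta/(5\sqrt q)$. We treat the coordinate directions of $y$ one at a time, shrinking a ball that is initially $B(z,\eta)$.

Let $B(\hat z,r)$ be the current ball and $e$ the next direction. The $e$-component of the answer at $\hat z+te$ is nondecreasing in $t$ and lies in $[-1,1]$. Bisect $[-r/2,r/2]$ a total of $\lceil\log_2(2/\tau)\rceil$ times, always keeping a half on which this component increases least. We obtain a segment with endpoints $\tilde z\pm be$ over which the increase is at most $\tau$.

By convexity, the function
$$D(\zeta):=\phi(\zeta+be)+\phi(\zeta-be)-2\phi(\zeta)$$
satisfies $D(\tilde z)\le\tau b$. It is 4-Lipschitz, so $D\le5\tau b$ on $B(\tilde z,\tau b)$. At every point $\zeta$ of this ball, the subdifferential of $\phi$ in the coordinate $e$ is an interval of length at most $D(\zeta)/b\le\eta/\sqrt q$. This ball lies in the current one and replaces it.

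Query the centre $z'$ of the last ball, and let $(\alpha,\beta)$ be the partial subgradients returned. By Proposition 2.1 there is $\beta'$ with $(\alpha,\beta')\in\partial\phi(z')$. Corresponding coordinates of $\beta$ and $\beta'$ lie in the same short interval, so $\|\beta-\beta'\|\le\eta$. Hence
$$\ell(\zeta):=\phi(z')+\langle(\alpha,\beta),\zeta-z'\rangle-4\eta$$
satisfies (3.1). $\Box$

**Algorithm 1** (Lifting a partial subgradient)

1. Run the rule of Proposition 2.3 in $\mathbb R^n$.
2. When it proposes $x_t$, compute $\ell_t$ by Proposition 3.1 at $(x_t,0)$ with $\eta=\varepsilon/14$. Give the rule the function $h_t(x):=\ell_t(x,0)-\langle\bar\alpha,x\rangle$.
3. Find a probability vector $\lambda$ that maximizes $\min_{\|x\|\le1}\sum_t\lambda_th_t(x)$.
4. Return $\bar\beta:=\sum_t\lambda_t\nabla_y\ell_t$.

**Theorem 3.1.** *For all $n,p\ge1$ and $0<\varepsilon\le1/2$,*
$$N_{\rm lift}\le Cq\ln(q/\varepsilon)\,\min\{n\ln(1/\varepsilon),\varepsilon^{-2}\},$$
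$$N_{\min}\le Cq\ln(q/\varepsilon)\,\min\{(n+p)\ln(1/\varepsilon),\varepsilon^{-2}\}.$$
*The factor $q\ln(q/\varepsilon)$ can be omitted if the oracle returns joint subgradients. It can also be omitted for randomized algorithms, with success probability one.*

**Proof.** Since $\bar\alpha\in\partial_x\phi(0)$, (3.1) gives $h_t(x_t)\ge\phi(0)-\varepsilon/2$. By Proposition 2.3, $\max_th_t\ge\phi(0)-\varepsilon$ on the unit ball. By the minimax theorem the same holds for $\sum_t\lambda_th_t$. Combining this with $\phi\ge\sum_t\lambda_t\ell_t$ on $B(0,2)$ gives (2.1).

For minimization, run the rule in $\mathbb R^{n+p}$ on the functions $\ell_t$ themselves, and return a point $z_t$ with least $\ell_t(z_t)$. Then $\phi(z_t)\le\ell_t(z_t)+\varepsilon/2\le\min_B\phi+\varepsilon$.

One joint subgradient gives (3.1). So does one call to a partial oracle at a uniformly random point of $B(z,\eta)$, because $\phi$ is almost surely differentiable there. $\Box$

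### 3.3 The lower bounds

For $a,b\ge1$ define
$$\Gamma(a,b):=ab\,\frac{\ln\min\{a,b\}}{\ln(a+b)}.$$
This is of order $ab$ when $a$ and $b$ are large and polynomially related. The lower bounds all follow from the next theorem. The proofs of Theorems 3.2, 3.4 and 3.5 are in Section 5.

**Theorem 3.2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $m,k$ be positive integers with $\min\{m,k\}\ge C_1\ln^4(m+k)$, and let $n\ge m+k$ and $p\ge k$. For some integer $T\ge c_1\Gamma(m,k)$, there is a rule for answering $T$ adaptive queries such that, whatever the queries, all its answers are correct for three functions $\phi_0,\phi_+,\phi_-\in\mathcal F$. Each is a maximum of finitely many linear forms, and*

(i) *$\phi_0\ge0$ everywhere, so every reported value is nonnegative;*

(ii) *$\phi_\pm(x,0)\ge0$ for all $x$;*

(iii) *there are points $(x_+,y^*)$ and $(x_-,-y^*)$ in $B$ with $\phi_\pm(x_\pm,\pm y^*)\le-1/(32\sqrt m)$.*

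In particular, $T$ calls do not suffice even to verify that the origin is a minimizer. Our main result shows that Theorem 3.1 is optimal up to logarithmic factors whenever (3.2) holds.

**Theorem 3.3.** *Let $0<\varepsilon\le1/2$. Put $M:=\min\{n,\varepsilon^{-2}\}$ for lifting and $M:=\min\{n+p,\varepsilon^{-2}\}$ for minimization. If*
$$\min\{q,M\}\ge C\ln^4(q+M),\tag{3.2}$$
*then every deterministic algorithm for the task needs at least $c\,\Gamma(q,M)$ calls in the worst case. For lifting this holds with $\bar\alpha=0$. In particular, if $n=p$ is large and $\varepsilon\le n^{-1/2}$, then*
$$N_{\rm lift}\ge cn^2\qquad\text{and}\qquad N_{\min}\ge cn^2.$$

**Proof.** For minimization we may assume $n\ge p$, by symmetry. Take $k=\lfloor q/2\rfloor$ and $m=\lfloor M/2048\rfloor$. For large $C$, Theorem 3.2 applies and gives $T\ge c\,\Gamma(q,M)$. Moreover $1/(32\sqrt m)>\varepsilon$. If an algorithm stops early, we pad its queries arbitrarily.

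Suppose a lifting algorithm uses at most $T$ calls. By (ii), $0\in\partial_x\phi_\pm(0)$. The algorithm receives the same answers for $\phi_+$ and $\phi_-$, so it returns the same $\bar\beta$. By (2.1) and (iii),
$$\pm\langle\bar\beta,y^*\rangle-\varepsilon\le-\frac1{32\sqrt m}.$$
Adding the two inequalities gives a contradiction.

Suppose a minimization algorithm uses fewer than $T$ calls, and treat its output as one more query. By (i), $\phi_+$ is nonnegative there. By (iii), $\min_B\phi_+<-\varepsilon$, a contradiction. $\Box$

**Remark 3.1.** The condition $\bar\alpha=0$ says that $x=0$ solves the subproblem at $y=0$. Finding an $\varepsilon$-solution of that subproblem takes only $O(n\ln(1/\varepsilon))$ calls, so the difficulty lies in the cut. In the proof of Theorem 3.2, $y^*$ is a fixed multiple of a vector in $\{-1,0,1\}^p$. The lower bound therefore persists if (2.1) is required only for $y$ in a suitably scaled integer lattice.

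The bound for minimization continues to grow as the accuracy increases.

**Theorem 3.4.** *Let $d=n+p$. If $q\ge C\ln^4d$ and $0<\varepsilon\le d^{-1/2}$, then*
$$N_{\min}\ge c\,\Gamma(n,p)\,\frac{\ln(1/\varepsilon)}{\ln d}.$$

For $n=p$ this is within a factor $O(\ln^2d)$ of Protasov's bound [14], uniformly in $\varepsilon\le d^{-1/2}$. His method uses no derivative information.

Finally, we consider a whole MINLP whose derivatives are supplied one variable at a time.

**Theorem 3.5.** *Consider* (P) *without the constraints $g$, with $X$ the unit ball of $\mathbb R^n$ and $Y=\{0,1\}^p$. Let $f$ be convex in $(x,y)$ and 1-Lipschitz in $x$. Suppose that a query with $\|x\|\le2$ and $y\in[0,1]^p$ returns the value of $f$ and an arbitrary partial subgradient for each single variable. For $n\ge C$ and $0<\varepsilon\le n^{-1/2}$, the deterministic complexity of finding an $\varepsilon$-optimal solution lies between*
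$$c\,2^pn^2\qquad\text{and}\qquad C\,2^pn^2\ln^2(n/\varepsilon).$$

With joint subgradients, $O(2^pn\ln(1/\varepsilon))$ calls suffice for the same problem.

## 4 Conclusions

A partial subgradient always extends to a joint one, but computing the extension has a substantial cost. Under (3.2), and up to logarithms, a deterministic algorithm pays a factor $\min\{n,p\}$ over the classical bounds, both for one outer approximation cut and for minimization. Random perturbation of the query points removes this factor.

The lower bounds concern black-box access with an arbitrary selection of partial subgradients, and their constants have not been optimized. They do not cover an oracle that returns both partial subdifferentials in full. The complexity for that oracle and the exact logarithmic factors are left open.

## 5 Appendix: proofs of Theorems 3.2, 3.4 and 3.5

*Proof of Theorem 3.2.* Put $s:=m+k$ and $\mu:=\min\{m,k\}$, and set
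$$h:=\Big\lfloor\frac{k\ln\mu}{4096\ln s}\Big\rfloor,\quad T:=\Big\lfloor\frac{mh}2\Big\rfloor,\quad\delta:=\frac1{10T},\quad\rho:=3\sqrt{\ln s},\quad\eta:=\frac{\mu^{-1/4}}{4\rho}.$$
By taking $C_1$ large, we may assume that $\mu$ exceeds any fixed constant, that $c_1\Gamma(m,k)\le T\le s^2/8$, and that
$$\eta\le1,\qquad\eta\sqrt k\ge16\rho,\qquad\eta^2m\ge3.\tag{5.1}$$

For $z=(x,y)$ write
$$u:=(x_{m+1},\dots,x_{m+k}),\qquad v:=(y_1,\dots,y_k),\qquad w:=(u,v)\in\mathbb R^{2k},$$
and define
$$\xi_i(z):=\sqrt k\Big(x_i-\frac1m\sum_{l=1}^mx_l\Big),\qquad i=1,\dots,m.$$
The forms $\xi_i$ sum to zero, and their gradients have norm at most $\sqrt k$. The remaining variables play no role.

**Step 1: the answering rule.** We maintain a forest. Each node $j$ has a label $i(j)\in\{1,\dots,m\}$, an initial compact convex set $K_j^0\subset\mathbb R^{2k}$, and a current set $K_j\subset K_j^0$. Let $b_j$ and $\Sigma_j$ be the centroid and covariance of the *initial* set, and put
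$$\sigma_j(w):=\langle w,\Sigma_jw\rangle^{1/2},\qquad L_j(z):=\xi_{i(j)}(z)+\langle b_j,w\rangle.$$
At the start there is one root for each label, with set $[-1,1]^{2k}$. A root has $b_j=0$.

Let $z_t$ be the next query, with associated vector $w_t=(u_t,v_t)$. For each node $j$, choose $\theta_j$ by Proposition 2.2(i), applied to $K_j$, $w_t$ and $\delta$. If $\langle\cdot,w_t\rangle$ is constant on $K_j$, let $\theta_j$ be that constant. Put
$$F_t:=\max_j\big(\xi_{i(j)}(z_t)+\theta_j\big),$$
and let $j^*$ attain the maximum. Then do the following.

1. Give $j^*$ a new child $j_t$ with the same label. Its initial and current set is $K_{j^*}\cap\{\langle\cdot,w_t\rangle=\theta_{j^*}\}$.
2. For every older node $j$, replace $K_j$ by $K_j\cap\{\langle\cdot,w_t\rangle\le\theta_j\}$.
3. Report the value $F_t/(4\sqrt k)$, together with the $x$-part and the $y$-part of $\nabla L_{j_t}/(4\sqrt k)$.

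Since $\langle\cdot,w_t\rangle$ equals $\theta_{j^*}$ on the new set,
$$L_{j_t}(z_t)=F_t,\qquad\sigma_{j_t}(w_t)=0.\tag{5.2}$$

**Step 2: slack at every query.** Consider the forest after all $T$ queries. For every node $j$ and every $t$, the final set $K_j$ lies in the halfspace
$$\{a:\xi_{i(j)}(z_t)+\langle a,w_t\rangle\le F_t\}.$$
For queries before the creation of $j$, this is inherited from its parent. For the query that creates $j$, it holds with equality. For later queries, it is imposed by the rule.

Also $\operatorname{vol}K_j\ge(1-\delta)^T\operatorname{vol}K_j^0\ge0.9\operatorname{vol}K_j^0$, and the two sets have the same dimension. Proposition 2.2(ii), applied to $K_j^0$, gives
$$L_j(z_t)+\tfrac14\sigma_j(w_t)\le F_t\qquad\text{for all }j\text{ and }t.\tag{5.3}$$

**Step 3: many directions remain free.** Call a label *good* if at most $h$ non-root nodes carry it, and *bad* otherwise. Since $T\le mh/2$, at most half of the labels are bad.

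For every node $j$, let $E_j\subset\mathbb R^{2k}$ be spanned by the eigenvectors of $\Sigma_j$ with eigenvalue at least $\mu^{-1/2}$. Put
$$S_j:=\{a\in\mathbb R^k:(a,0)\in E_j\text{ and }(0,a)\in E_j\},$$
and let $P_j$ be the orthogonal projection onto $S_j$. Both $S_j\times\{0\}$ and $\{0\}\times S_j$ lie in $E_j$. Hence, for all $w=(u,v)$,
$$\max\{\|P_ju\|,\|P_jv\|\}\le\|\operatorname{proj}_{E_j}w\|\le\mu^{1/4}\sigma_j(w).\tag{5.4}$$

We claim that
$$\operatorname{codim}S_j\le k/64\qquad\text{if the label of }j\text{ is good.}\tag{5.5}$$
Such a node has depth at most $h$. From the initial set of a parent to that of its child, the dimension drops by at most one, and the volume is multiplied by at least
$$\frac{0.9\,\delta}{2\sqrt{2k}}\ge s^{-3}.$$
Therefore $\dim K_j^0\ge2k-h$ and $\operatorname{vol}K_j^0\ge s^{-3h}$.

Let $J$ be the number of eigenvalues of $\Sigma_j$ in $(0,\mu^{-1/2})$. Since $K_j^0$ lies in the cube, $\operatorname{tr}\Sigma_j\le2k$. Using $\lambda\le e^\lambda$, we see that the other nonzero eigenvalues have product at most $e^{2k}$. Proposition 2.2(iii) yields
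$$s^{-6h}\le(2\pi e)^{2k}e^{2k}\mu^{-J/2},\qquad\text{so}\qquad J\le\frac{12h\ln s+16k}{\ln\mu}.$$
For large $\mu$ it follows that
$$\operatorname{codim}E_j\le h+J\le\frac{13k}{4096}+\frac{16k}{\ln\mu}\le\frac k{128}.$$
Since $\operatorname{codim}S_j\le2\operatorname{codim}E_j$, this proves (5.5).

**Step 4: one direction for all nodes.** We show that some $\omega\in\{-1,1\}^k$ has the following two properties.

(a) $|\langle\omega,\zeta\rangle|\le\rho\|\zeta\|$ whenever $\zeta$ is one of the vectors $P_ju_t$, $P_jv_t$ or $b_j'+b_j''$, where $b_j=(b_j',b_j'')\in\mathbb R^k\times\mathbb R^k$.

(b) $\|P_j\omega\|^2\ge k/2$ for every node $j$ with a good label.

Choose $\omega$ uniformly at random. Property (a) concerns at most $(m+T)(2T+1)\le s^4$ vectors. By Hoeffding's inequality it fails with probability at most $2s^4e^{-\rho^2/2}=2s^{-1/2}$.

For (b), fix a node $j$ with a good label and $S_j\ne\mathbb R^k$. By (5.5), the unit sphere of $S_j^\perp$ has a $\frac12$-net with at most $5^{k/64}$ points. If $\|P_j\omega\|^2<k/2$, then $\|(I-P_j)\omega\|>\sqrt{k/2}$, so some net point $\zeta$ satisfies $\langle\omega,\zeta\rangle>\sqrt{k/8}$. This has probability at most $5^{k/64}e^{-k/16}\le e^{-k/32}$.

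There are at most $s^2$ nodes, and $2s^{-1/2}+s^2e^{-k/32}<1$. Thus a suitable $\omega$ exists, and we fix one.

**Step 5: splitting the linear forms.** For $\iota\in\{0,+1,-1\}$ put $a_j:=-\iota\eta P_j\omega$, and define
$$\phi_\iota(z):=\frac1{4\sqrt k}\max_j\max\big\{L_j(z)+\langle a_j,u\rangle,\ L_j(z)+\langle a_j,v\rangle\big\}.\tag{5.6}$$
Each form inside the maximum has gradient of norm at most $\sqrt k+\sqrt{2k}+\eta\sqrt k\le4\sqrt k$. Hence $\phi_\iota\in\mathcal F$.

By (a) and (5.4), for all $j$ and $t$,
$$\max\{|\langle a_j,u_t\rangle|,|\langle a_j,v_t\rangle|\}\le\eta\rho\mu^{1/4}\sigma_j(w_t)=\tfrac14\sigma_j(w_t).$$
By (5.3), every form in (5.6) is therefore at most $F_t$ at $z_t$. By (5.2), both forms belonging to $j_t$ equal $F_t$ there. So the reported value is correct, and the gradients of both forms, divided by $4\sqrt k$, lie in $\partial\phi_\iota(z_t)$.

The form $L_{j_t}+\langle a_{j_t},v\rangle$ has the same $x$-gradient as $L_{j_t}$. The form $L_{j_t}+\langle a_{j_t},u\rangle$ has the same $y$-gradient as $L_{j_t}$. By Proposition 2.1, both reported partial subgradients are correct for $\phi_\iota$.

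**Step 6: properties (i)–(iii).** The roots give $4\sqrt k\,\phi_0\ge\max_i\xi_i\ge0$, which is (i). When $y=0$, the second form of the root with label $i$ equals $\xi_i$ for every $\iota$. This gives (ii).

For (iii), let $\iota=\pm1$ and define $z^\iota$ as follows. Set $u=v=\iota\omega$. For $i\le m$, set $x_i=0$ if $i$ is good and $x_i=-\eta\sqrt k/2$ if $i$ is bad. Set all other variables to zero. At most half of the labels are bad, so
$$\xi_i(z^\iota)\le\eta k/4\ \text{ for good }i,\qquad\xi_i(z^\iota)\le-\eta k/4\ \text{ for bad }i.$$

At $z^\iota$, property (a) gives $\langle b_j,w\rangle\le2\rho\sqrt k$. Moreover
$$\langle a_j,u\rangle=\langle a_j,v\rangle=-\eta\|P_j\omega\|^2.$$
This number is always nonpositive, and by (b) it is at most $-\eta k/2$ when the label is good. By (5.1), every form in (5.6) has value at most
$$2\rho\sqrt k-\eta k/4\le-\eta k/8$$
at $z^\iota$. Also $\|z^\iota\|^2\le m\eta^2k/4+2k\le\eta^2km$. Hence $z^\iota/(\eta\sqrt{km})$ lies in $B$, and the value of $\phi_\iota$ there is at most
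$$-\frac{\eta k/8}{4\sqrt k\cdot\eta\sqrt{km}}=-\frac1{32\sqrt m}.$$
The two points have opposite $y$-parts. This proves (iii). $\Box$

The remaining proofs use a simple observation. If $f_1\le f$ are convex and $f_1(z)=f(z)$, then an answer at $z$ that is correct for $f_1$ is correct for $f$. A query to a maximum can thus be answered with the data of a largest term.

*Proof of Theorem 3.4.* We nest copies of the construction, as in the classical lower bounds of [13]. Assume $n\ge p$, and apply Theorem 3.2 with $m=\lfloor n/2\rfloor$ and $k=\lfloor p/2\rfloor$. Then $T\ge c\,\Gamma(n,p)$. Put $\gamma:=1/d$ and $r:=\gamma/8$. Since $d$ is large, $\gamma\le1/(64\sqrt m)$ and $r^2\ge d^{-3}$.

We prove the following statement by induction on $j\ge1$.

> One can answer $jT$ queries so that the answers are correct for some $f\in\mathcal F$ with $f(0)=0$ and $\min_Bf\le\nu-d^{-3j}$, where $\nu$ is the minimum of $0$ and all reported values.

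For $j=1$, take $f=\phi_+$. For $j>1$, use Theorem 3.2 to answer the first $T$ queries for
$$F(z):=\max\{\phi_+(z),\|z\|-2\}.$$
At these queries and at the origin, $F(z)\ge\max\{0,\|z\|-2\}$. By (iii) and homogeneity, there is a point $\hat z$ with $\|\hat z\|\le1/2$ and $F(\hat z)\le-\gamma$.

Now $F$ and $\hat z$ are fixed. Pass each later query $z$ to the rule for $j-1$ as the point $(z-\hat z)/r$, and answer for
$$f:=\max\{F,G\},\qquad G(z):=-\frac\gamma2+r^2\tilde f\Big(\frac{z-\hat z}r\Big).$$
Here $\tilde f$ is the function that the rule for $j-1$ eventually produces. Let $\tilde\nu$ be the corresponding minimum of $0$ and its reported values.

Since $\tilde f$ is 1-Lipschitz and $\tilde f(0)=0$,
$$G(z)\le-\gamma/2+r(\|z\|+\tfrac12)\le\max\{0,\|z\|-2\}.$$
The last inequality is checked separately for $\|z\|\le3$ and $\|z\|\ge3$. Thus $f(0)=0$, and the first $T$ answers remain correct. Clearly $f\in\mathcal F$ and $\nu\ge-\gamma/2+r^2\tilde\nu$.

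Let $\tilde z$ minimize $\tilde f$ on $B$, and put $z^*:=\hat z+r\tilde z\in B$. Then
$$F(z^*)\le-\gamma+r\le-\gamma/2-r^2\le G(z^*).$$
Consequently
$$f(z^*)=G(z^*)\le-\gamma/2+r^2\big(\tilde\nu-d^{-3(j-1)}\big)\le\nu-d^{-3j},$$
which completes the induction.

Treating the output of an algorithm as a final query, we obtain $N_{\min}\ge jT$ whenever $\varepsilon<d^{-3j}$. If $\varepsilon<d^{-3}$, the largest such $j$ is at least $\ln(1/\varepsilon)/(6\ln d)$. If $d^{-3}\le\varepsilon\le d^{-1/2}$, the result follows from Theorem 3.3 with $M=d$. $\Box$

*Proof of Theorem 3.5.* For the upper bound, minimize $f(\cdot,y)$ for each $y\in Y$ and keep the best solution. In Proposition 3.1, perform the bisections in all $n$ coordinates. The returned vector is then within $\eta$ of every subgradient of $f(\cdot,y)$ at the final point, so (3.1) holds. By the proof of Theorem 3.1, each $y$ costs $O(n^2\ln^2(n/\varepsilon))$ calls.

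For the lower bound we give each binary assignment its own adversary, following [1]. Put $k=\lfloor n/4\rfloor$ and $m=\lfloor n/2048\rfloor$, and split $x$ into blocks of sizes $n-k$ and $k$. Theorem 3.2 applies to these blocks, with $T\ge cn^2$ and $1/(32\sqrt m)>\varepsilon$. Its answers are also correct variable by variable.

For $e\in\{0,1\}^p$ define the affine function
$$\Delta_e(y):=\sum_{i:e_i=0}y_i+\sum_{i:e_i=1}(1-y_i),$$
which equals $\|y-e\|_1$ on $[0,1]^p$. We answer for
$$f(x,y):=\max\Big\{-1,\ \max_e\big(\phi^e(x)-8\Delta_e(y)\big)\Big\},$$
where $\phi^e$ will be one of the three functions produced by the adversary for $e$.

At a permitted query, $|\phi^e(x)|\le2$. Terms with $\Delta_e(y)\ge1/2$ are therefore below $-1$. At most one $e$ has $\Delta_e(y)<1/2$, and we pass $x$ to that adversary only. If an adversary receives more than $T$ queries, we fix $\phi^e$ to be its function $\phi_0$ and answer truthfully from then on.

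Suppose an algorithm makes fewer than $2^pT$ calls, and count its output as one more query. The value reported there is nonnegative. Some adversary has received at most $T$ queries. After padding the queries where necessary, choose $\phi_+$ for this adversary and $\phi_0$ for all the others. All answers are then correct, while the optimal value is at most $-1/(32\sqrt m)<-\varepsilon$. Hence the output is not $\varepsilon$-optimal. $\Box$
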